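# On a Geodesically Convex Relaxation for Transitive Consistency of Linear Invertible Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy transformations between $n$ coordinate systems in $\mathbb R^d$ are synchronized by replacing them with a transitively consistent collection. Semidefinite relaxations do this for orthogonal and Euclidean transformations. This work introduces a relaxation for general invertible transformations. It is geodesically convex for all data. When a checkable certificate holds, it is exact.

Suppose that the measured matrices have independent Gaussian errors of known variance $\sigma^2$, and that the true frames and their inverses obey a known bound. Let $R$ be the largest effective resistance in the graph. On every connected graph for which $\sigma^2Rd\log(2nd)$ is small, the relaxation is exact with high probability once imaginary noise has been added to the data. This gives a polynomial-time estimator whose mean squared error, for every pair of frames, is at most $1+o(1)$ times the Cramér–Rao bound as that quantity tends to zero.

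For fixed $d$, the noise condition is necessary for uniform consistency on square grids, bounded-degree expanders and complete graphs. On every graph it is necessary up to the logarithm. Least squares does not achieve the same: on the directed square grid it is inconsistent for $\sigma\gg n^{-1/4}$, while the new estimator is consistent for $\sigma\ll1/\log n$.

**Key words:** Transformation synchronization, geodesic convexity, semidefinite programming, effective resistance, Cramér–Rao bound.

## 1 Introduction

In groupwise image registration, camera network localization and generalized Procrustes analysis, coordinate systems are related pair by pair. The estimated transformations then disagree around the loops of the network. Synchronization removes the disagreement, and in doing so it cancels noise. Two questions arise: how much noise can be cancelled on a given graph, and can this be done by a globally convergent method? We study them for transformations that are only known to be invertible and well conditioned.

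### 1.1 Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. It has no self-loops, and it is connected when directions are ignored. Each node $u$ has an unknown frame $G_u\in GL(d,\mathbb R)$. For each edge $e=(i,j)$ we observe

$$Y_e=G_i^{-1}G_j+\sigma W_e,\qquad\text{where } G_1=I,\quad \|G_u\|,\|G_u^{-1}\|\le\kappa . \tag{1}$$

The entries of the $W_e$ are independent standard normal variables. The numbers $\sigma>0$ and $\kappa\ge1$ are known. The task is to find frames $\hat G_u$ such that the transitively consistent collection $\{\hat G_u^{-1}\hat G_v\}$ is close to $\{G_u^{-1}G_v\}$ for all pairs, adjacent or not.

### 1.2 Background

Thunberg, Bernard and Goncalves [1] formulated synchronization over $GL(d,\mathbb R)$ as

$$\text{(P1)}\qquad \min_{\hat G_u\in GL(d,\mathbb R)}\ \sum_{e=(i,j)}\|Y_e-\hat G_i^{-1}\hat G_j\|_F^2 .$$

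They proposed spectral methods, based on two matrices called $Z$ and $H$, and a Gauss–Newton refinement. For orthogonal matrices they also showed that $-Z$ is stable, and they bounded the optimality gap. They gave no such results for general invertible matrices.

For compact groups there is an extensive theory. Spectral and semidefinite relaxations are studied in [2–5]. For phases on the complete graph, the semidefinite relaxation is tight up to $\sigma\approx\sqrt{n/\log n}$ [5]. On general graphs, McRae and Boumal [6] prove tightness over $O(d)$ when the noise matrix has spectral norm below $\lambda_2/\sqrt{20dn}$, where $\lambda_2$ is the algebraic connectivity. On the square grid this requires $\sigma=O(n^{-3/2})$. Abbe et al. [7] obtain recovery over compact groups at fixed small noise on grids of dimension at least three, by averaging along paths.

Effective resistance gives the exact error for translations [8], and it governs the Cramér–Rao bound for rotations [9].

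Euclidean transformations can be treated by eliminating the translations [10] or by passing to a compact group [11]. For groups such as $GL(d)$ and $SL(d)$, the methods in use are spectral or linear initializations followed by local search [12,13]. For example, the experiments on $SL(4)$ in [13] use a local search started at the ground truth as their reference solution. We know of no earlier relaxation for these groups that is provably exact for noisy data.

### 1.3 Methods and results

The relaxation starts from the stability property of $Z$. We let the diagonal blocks of $Z$ vary, and ask for the cheapest choice for which $-Z$ has a block-diagonal Lyapunov function. The results are as follows.

- The optimal cost is a geodesically convex function of the Lyapunov matrix, for all data (Theorem 5).
- If the data admit frames with a certain certificate, the relaxation returns exactly those frames (Theorem 7).
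- For circular complex Gaussian noise of size $s$ in the common frame, the certificate exists with high probability when $s^2Rd\log(2nd)$ is small. Here $R$ is the largest effective resistance. No expansion or degree condition is needed (Theorem 10).
- Under (1), put $\mu=\sigma^2Rd\log(2nd)$. If $\mu$ is small in terms of $\kappa$, a polynomial-time estimator has mean squared error at most $1+O(\mu^{1/5})$ times the Cramér–Rao bound for every pair (Theorem 13).

The relaxation is not a relaxation of (P1), and there is a reason for this. On a non-compact group, least squares has a small bias on each edge, which can accumulate across the graph. Proposition 15 shows that this makes (P1) inconsistent in a regime where Theorem 13 applies. The effect is of the kind found by Neyman and Scott [14].

Several ideas are borrowed. Convexity along positive definite changes of coordinates underlies Kempf–Ness theory [15] and optimal matrix scaling [16]. Our equation for the frames is a discrete Coulomb gauge condition [17], and the cancellation in Step 4 of Theorem 10 is of div–curl type [18]. The use of imaginary noise to remove bias comes from work of Stefanski [19,20]. The moment inequality we use is a case of the noncommutative Burkholder inequality [21].

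### 1.4 Outline

Section 2 introduces graphs, transformations and the Cramér–Rao bound. Section 3 presents the relaxation for arbitrary data. Section 4 treats Gaussian noise. Section 5 gives a lower bound and the comparison with least squares.

## 2 Preliminaries

Matrices may be complex, and $^*$ is the conjugate transpose. The norm $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. In a formula involving an edge $e$, the letters $i$ and $j$ always denote its tail and head.

### 2.1 Directed graphs

A *node field* $x=(x_u)$ or an *edge field* $A=(A_e)$ is a collection of matrices of equal size. We use $\langle A,A'\rangle=\sum_e\operatorname{tr}(A_e^*A'_e)$ and $\|A\|_F^2=\langle A,A\rangle$.

**Definition 1** *(gradient, circulation).* The gradient of $x$ is $(\nabla x)_e=x_j-x_i$. The orthogonal projection onto the space of gradients is $\Pi$. It is real and acts entry by entry. An edge field $A$ is a circulation if $\Pi A=0$, that is, if inflow equals outflow at every node.

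Choose real functions $f_1,\dots,f_{n-1}$ on $\mathcal V$ that vanish at node 1 and have orthonormal gradients. Put

$$k_u=(f_a(u))_a\in\mathbb R^{n-1},\qquad b_e=k_j-k_i,\qquad\text{so that}\quad \sum_eb_eb_e^T=I .$$

A node field with $x_1=0$ can be written $x_u=\sum_af_a(u)\hat x_a$, with $\|\hat x\|_F=\|\nabla x\|_F$.

**Definition 2** *(effective resistance).* Let $r_{uv}=|k_u-k_v|^2$ and $R=\max_{u,v}r_{uv}$.

This is the usual effective resistance with a unit resistor on each edge. We have $|k_u|^2\le R\le n$, and $r_{uv}\ge1/(2n)$ for $u\ne v$.

Let $\theta_{uv}(A)=x_v-x_u$, where $\nabla x=\Pi A$. The map $\theta_{uv}$ has operator norm $\sqrt{r_{uv}}$. On $d\times d$ fields its Hilbert–Schmidt norm is $d\sqrt{r_{uv}}$.

### 2.2 Transformations

**Definition 3** *(residual, certified frames).* Let $Y$ be any edge field of complex $d\times d$ matrices. Let $g_u\in GL(d,\mathbb C)$ with $g_1=I$. The residual of $g$ is

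$$A_e=g_iY_eg_j^{-1}-I .$$

Put $T(A)=\sum_ek_ib_e^T\otimes A_e$. The frames $g$ are certified for $Y$ if $A$ is a circulation and $\|T(A)\|<1/2$.

Both conditions can be checked by linear algebra. Transitively consistent data have certified frames with $A=0$.

**Lemma 4.** *Let $A$ be a circulation. For node fields $x,y$ of $d\times q$ matrices,*

$$\Big|\sum_e\operatorname{tr}\big(x_i^*A_e(\nabla y)_e\big)\Big|\le\|T(A)\|\,\|\nabla x\|_F\|\nabla y\|_F . \tag{2}$$

*For a node field $h$ of $d\times d$ matrices, the fields $\Pi(h_iA_e)_e$ and $\Pi(A_eh_j)_e$ have Frobenius norm at most $\|T(A)\|\,\|\nabla h\|_F$.*

*Proof:* Since $A$ is a circulation, the sum in (2) is unchanged when constants are added to $x$ and $y$. If $x_1=y_1=0$, it equals $\operatorname{tr}(\hat x^*T(A)\hat y)$. This proves (2).

Taking $x=h^*$ and $y=\psi^*$ bounds $\langle\nabla\psi,(h_iA_e)_e\rangle$ for every $\psi$. Moreover,

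$$\sum_e\operatorname{tr}\big((\nabla\psi)_e^*A_eh_j+\psi_i^*A_e(\nabla h)_e\big)=\sum_e\operatorname{tr}\big(A_e(h_j\psi_j^*-h_i\psi_i^*)\big)=0 .$$

Hence (2) also bounds $\langle\nabla\psi,(A_eh_j)_e\rangle$. ∎

### 2.3 The Cramér–Rao bound

Replace $G_u$ by $(I+\xi_u)G_u$, where $\xi_1=0$. To first order, $G_u^{-1}G_v$ changes by $G_u^{-1}(\xi_v-\xi_u)G_v$. The mean of the data thus changes by $M\nabla\xi$, where

$$(MA)_e=G_i^{-1}A_eG_j,\qquad\|M^{\pm1}\|\le\kappa^2 .$$

Let $\Pi_MA$ be the gradient that minimizes $\|M(A-\nabla\xi)\|_F$. It solves $\Pi M^*M(\Pi_MA)=\Pi M^*MA$. Therefore $\Pi_M$ is a bounded Lipschitz function of $M$ on any set where $\|M^{\pm1}\|$ is bounded.

The best unbiased estimator in the linearized model has error

$$\Gamma_{uv}=G_u^{-1}\,\theta_{uv}\big(\sigma\Pi_MM^{-1}W\big)\,G_v .$$

The Cramér–Rao bound for unbiased estimation of $G_u^{-1}G_v$ is $c_{uv}=\mathbb E\|\Gamma_{uv}\|_F^2$. On the space of gradients, the covariance of $\Pi_MM^{-1}W$ lies between $\kappa^{-4}I$ and $\kappa^4I$. Hence

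$$\kappa^{-8}\sigma^2d^2r_{uv}\le c_{uv}\le\kappa^8\sigma^2d^2r_{uv}. \tag{3}$$

## 3 Linear invertible transformations

In this section the data $Y_e$ are arbitrary complex matrices. Node fields of $d\times d$ matrices are identified with block-diagonal $nd\times nd$ matrices. The matrix $\mathbf Y$ has block $Y_e$ in position $(i,j)$ and zero blocks elsewhere.

### 3.1 The Z-matrix and a convex problem

Consider the function

$$E(g)=\sum_e\Big(\operatorname{Re}\operatorname{tr}(g_iY_eg_j^{-1})-\log|\det(g_ig_j^{-1})|\Big).$$

Its derivative in the direction $\dot g=hg$ is

$$-\operatorname{Re}\sum_e\operatorname{tr}\big(A_e(\nabla h)_e\big). \tag{4}$$

Its stationary points are therefore the frames whose residual is a circulation. The one we seek is a saddle point. We maximize over the unitary factor of $g$ and minimize over $P=g^*g$.

Let $B=g\mathbf Yg^{-1}$, and let $X^0$ be the matrix with all blocks equal to $I$. Replacing $g$ by $Ug$, with $U$ block-diagonal and unitary, turns the first part of $E$ into $\operatorname{Re}\operatorname{tr}(BU^*X^0U)$. We relax $U^*X^0U$ to an element of

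$$\mathcal X=\{X\succeq0:\ X_{uu}=I\text{ for all }u\},$$

and define

$$\varphi(P)=\max_{X\in\mathcal X}\operatorname{Re}\operatorname{tr}(BX)+\frac12\sum_e(\log\det P_j-\log\det P_i).$$

This does not depend on the choice of the factor $g$ of $P$. The relaxation is

$$\text{(P2)}\qquad\min\ \varphi(P)\quad\text{s.t.}\quad P_u\succ0,\quad P_1=I .$$

The inner semidefinite program and its dual are both strictly feasible. Duality gives

$$\max_{X\in\mathcal X}\operatorname{Re}\operatorname{tr}(BX)=\min\{\operatorname{Re}\operatorname{tr}\Lambda:\ PZ+Z^*P\succeq0,\ Z=\Lambda-\mathbf Y\},$$

where $\Lambda$ is block-diagonal. The $Z$-matrix of [1] is the case where $\Lambda$ contains the out-degrees. The determinant term in $\varphi$ vanishes if in-degrees equal out-degrees. For such graphs, (P2) asks for the block diagonal of least trace that makes $-Z$ stable with a block-diagonal Lyapunov matrix.

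We give the positive definite matrices the affine-invariant metric [22, Ch. 6]. The geodesics through $P=g^*g$ are

$$P(t)=g^*\exp(2tD)\,g,$$

where $D$ is Hermitian and block-diagonal. The metric is scaled so that the speed is $\|D\|_F$.

**Theorem 5.** *For every graph and all data, $\varphi$ is geodesically convex.*

*Proof:* Fix a point $P$ on a geodesic, and take it as $t=0$. For $X\in\mathcal X$, let

$$F_X(t)=\operatorname{Re}\operatorname{tr}\big(\exp(tD)B\exp(-tD)X\big)+\frac12\sum_e\big(\log\det P_j(t)-\log\det P_i(t)\big).$$

Then $\varphi(P(t))=\max_XF_X(t)$, and the determinant term is affine in $t$.

Choose $X$ optimal at $t=0$. By duality there is a Hermitian block-diagonal $\Lambda$ such that

$$S=\Lambda-\tfrac12(B+B^*)\succeq0,\qquad SX=0 .$$

We have $F_X''(0)=\operatorname{Re}\operatorname{tr}([D,[D,B]]X)$. The double commutator preserves skew-Hermitian matrices, so only the Hermitian part $\Lambda-S$ of $B$ contributes. The matrix $[D,[D,\Lambda]]$ is block-diagonal and traceless. Since $X_{uu}=I$, it contributes nothing. Using $SX=XS=0$, we get

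$$F_X''(0)=-\operatorname{tr}([D,[D,S]]X)=2\operatorname{tr}(DSDX)\ge0 . \tag{5}$$

Thus the continuous function $\varphi(P(t))$ is touched from below, at each point, by a smooth function with nonnegative second derivative there.

Suppose it were not convex. After adding a small positive multiple of $t^2$ and subtracting an affine function, it would have an interior local maximum. The touching function, modified in the same way, would have a local maximum with positive second derivative. This is impossible. ∎

**Remark 6.** Suppose $\mathbf Y$ is Hermitian and the graph is symmetric, as for reciprocal orthogonal data. At $P=I$ we then have $F_X'(0)=0$ for all $X$ and $D$. So $P=I$ is optimal, and (P2) reduces to the usual semidefinite relaxation.

### 3.2 Exactness

**Theorem 7.** *Let $\hat g$ be certified for $Y$. Then $\hat P=\hat g^*\hat g$ is the unique solution of (P2). For the factor $g=\hat P^{1/2}$, the inner problem has a unique solution $X$. It has rank $d$, and*

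$$\hat g_u=X_{1u}\hat P_u^{1/2}.$$

*In particular, certified frames are unique.*

*Proof:* Use first the factor $\hat g$. Let $A$ be its residual and $\tau=\|T(A)\|$. Define a Hermitian matrix $S$ by

$$x^*Sx=\tfrac12\|\nabla x\|_F^2-\operatorname{Re}\sum_ex_i^*A_e(\nabla x)_e .$$

Expanding shows that $S=\Lambda-\frac12(B+B^*)$ with $\Lambda$ block-diagonal. By (2),

$$x^*Sx\ge(\tfrac12-\tau)\|\nabla x\|_F^2 .$$

The form vanishes on constant fields, so $SX^0=0$.

Write $X\in\mathcal X$ as $VV^*$, and regard the block rows of $V$ as a node field. Then

$$\operatorname{Re}\operatorname{tr}\big(B(X^0-X)\big)=\operatorname{tr}(SX)\ge(\tfrac12-\tau)\|\nabla V\|_F^2 . \tag{6}$$

Hence $X^0$ is the unique maximizer.

Every other feasible $P$ lies on a geodesic from $\hat P$ with $D_1=0$ and $D\ne0$. By (4), $F_{X^0}'(0)=0$. By (5),

$$F_{X^0}''(0)\ge(1-2\tau)\|\nabla D\|_F^2>0 . \tag{7}$$

So $\varphi(P(t))>\varphi(\hat P)$ for small $t>0$, and by Theorem 5 for all $t>0$.

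Finally, write $\hat g=U\hat P^{1/2}$ with $U$ unitary and $U_1=I$. For the factor $\hat P^{1/2}$ the maximizer is $X=U^*X^0U$, and $X_{1u}=U_u$. ∎

### Algorithm 1

1. Solve (P2). Let $P$ be the minimizer, and let $X$ be the inner maximizer for the factor $P^{1/2}$.
2. Set $\hat g_u=X_{1u}P_u^{1/2}$.
3. Return $\hat g$ if it is certified. Otherwise report failure.

By Theorem 7, the algorithm succeeds exactly when certified frames exist.

### 3.3 A subgradient method

**Proposition 8.** *Suppose $\hat g$ is certified with $\|T(A)\|\le1/4$, and $\|\hat g_u^{\pm1}\|\le\bar\kappa$ for a known $\bar\kappa$. Then $\hat g$ can be computed to accuracy $\omega$ in time polynomial in $n$, $d$, $\bar\kappa$, $\|Y\|_F$ and $1/\omega$.*

*Proof:* Let

$$\mathcal D=\{P:\ P_1=I,\ \bar\kappa^{-2}I\preceq P_u\preceq\bar\kappa^2I\}.$$

This set is geodesically convex and contains $I$ and $\hat P$. The nearest-point projection onto it clips eigenvalues and is nonexpansive.

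Below, $D$ is a unit direction with $D_1=0$. Let $L\ge1$ bound the diameter of $\mathcal D$ and the first three derivatives of $F_X(t)$, for all $P\in\mathcal D$, $X\in\mathcal X$ and $|t|\le1$. We may take $L$ polynomial in $n,d,\bar\kappa,\|Y\|_F$.

*Approximate subgradients.* Let $0<\gamma<1$. At $P\in\mathcal D$, an interior-point method finds $X\in\mathcal X$ within $\gamma^2$ of the inner optimum. Define the tangent vector $w$ by $\langle w,D\rangle=F_X'(0)$. For $0\le t\le\gamma$,

$$\varphi(P(t))-\varphi(P)\ge t\langle w,D\rangle-(1+L)\gamma^2 .$$

Difference quotients of a convex function increase. Hence, for $0\le t\le L$,

$$\varphi(P(t))-\varphi(P)\ge t\langle w,D\rangle-2L^2\gamma .$$

*Iteration.* Start at $I$, and let the next iterate $P^+$ be the projection of $\operatorname{Exp}_P(-\gamma w)$ onto $\mathcal D$. The space is a Hadamard manifold with curvature at least $-4$. With $\Delta=\operatorname{dist}(P,\hat P)$, the comparison inequality of Zhang and Sra [23] gives

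$$\operatorname{dist}(P^+,\hat P)^2\le\Delta^2+2\gamma\langle w,\operatorname{Exp}_P^{-1}\hat P\rangle+(1+2\Delta)\gamma^2\|w\|_F^2 .$$

Sum over $\lceil\gamma^{-2}\rceil$ steps and use the subgradient inequality. The average of $\varphi(P)-\varphi(\hat P)$ is at most $4L^3\gamma$. For the iterate with the smallest computed value, the gap is at most $5L^3\gamma$.

*Recovery.* Since $D_1=0$, we have $\|\nabla D\|_F^2\ge1/(nR)\ge n^{-2}$. By (7) and Taylor's formula, the gap at distance $\rho\le1/(2Ln^2)$ from $\hat P$ is at least $\rho^2/(8n^2)$. By convexity it is no smaller farther away.

If $5L^3\gamma<\rho^2/(8n^2)$, the selected iterate therefore satisfies $P^{1/2}=U^*\exp(tD)\hat g$, with $t\le\rho$, $U$ unitary and $U_1=I$. The matrix $X'=UXU^*$ is within $\gamma^2+2L\rho$ of optimal for the factor $\hat g$. Write $X'=VV^*$. By (6),

$$\|X'_{1u}-I\|=\|V_1(V_u-V_1)^*\|\le2\sqrt{R(\gamma^2+2L\rho)} .$$

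The output is $X_{1u}P_u^{1/2}=X'_{1u}\exp(tD_u)\hat g_u$. It is within $\omega$ of $\hat g_u$ for polynomially small $\rho$ and $\gamma$. ∎

## 4 Gaussian noise

We now show that certified frames exist. They depend holomorphically on the data. If the noise is introduced gradually as a complex Brownian motion, the frames are therefore martingales, and no bias can accumulate.

### 4.1 A moment inequality

Let $p\ge2$ be an even integer. For a random $\ell\times\ell$ matrix $H$, put

$$|H|_p=\big(\ell^{-1}\,\mathbb E\operatorname{tr}(H^*H)^{p/2}\big)^{1/p}.$$

Markov's inequality gives

$$\mathbb P(\|H\|\ge x)\le\ell\,(|H|_p/x)^p . \tag{8}$$

Let $\Phi$ be a linear map from a finite-dimensional Hilbert space to $\ell\times\ell$ matrices. Let $\Phi_a$ be its values on an orthonormal basis. Its two *variance matrices* are $\sum_a\Phi_a\Phi_a^*$ and $\sum_a\Phi_a^*\Phi_a$. For random $\Phi$, let $[\Phi]_p$ be the larger of the $|\cdot|_p$-norms of their square roots.

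These are Schatten norms of the block row and the block column formed by the $\Phi_a$. So $[\cdot]_p$ satisfies the triangle inequality. We use two further facts.

- **(a)** If $\|K\|\le c$, the variance matrices of $\Phi\circ K$ are at most $c^2$ times those of $\Phi$. Indeed, their quadratic forms at $x$ are the squared Hilbert–Schmidt norms of $\zeta\mapsto x^*\Phi(K\zeta)$ and $\zeta\mapsto\Phi(K\zeta)x$. This holds pointwise, so $K$ may be random and may depend on $\Phi$.
- **(b)** A map of operator norm $c$ into $(\mathbb C^{d\times d},\|\cdot\|_F)$ has variance matrices at most $dc^2I$. This is (a) with $\Phi$ the identity.

Let $\zeta_t$ be a standard complex Brownian motion, normalized so that each coordinate of $\zeta_1$ has variance one.

**Lemma 9.** *Let $H_t=\int_0^t\Phi_{t'}(\mathrm d\zeta_{t'})$, where $\Phi$ is predictable and $\sup_{t\le1}\|\Phi_t\|$ has all moments. Then $|H_t|_p\le\sqrt p\,\sup_{t'\le1}[\Phi_{t'}]_p$ for $t\le1$.*

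*Proof:* Let $c$ be the supremum, and let $\tilde H=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$. This is an integral of Hermitian matrices $J_a$ against independent real Brownian motions. The matrix $\sum_aJ_a^2$ is the direct sum of the two variance matrices.

Diagonalizing $\tilde H$ and using the arithmetic–geometric mean inequality gives

$$\operatorname{tr}(\tilde H^kJ\tilde H^{p-2-k}J)\le\operatorname{tr}(\tilde H^{p-2}J^2),\qquad0\le k\le p-2 .$$

Itô's formula and Hölder's inequality now give

$$\frac{\mathrm d}{\mathrm dt}|H_t|_p^p\le\frac{p(p-1)}2\,c^2\,|H_t|_p^{p-2}.$$

Integration yields $|H_t|_p^2\le(p-1)c^2t$. ∎

### 4.2 Circular noise

**Theorem 10.** *Let $G_u\in GL(d,\mathbb C)$ be arbitrary with $G_1=I$, and let*

$$Y_e=G_i^{-1}(I+N_e)G_j,\qquad N=K\zeta .$$

*Here $\zeta$ is a standard complex Gaussian edge field, and $K$ is a fixed complex-linear operator with $\|K\|\le s$, $s>0$. Let $p\ge2\log(2nd)$ be even, and suppose that*

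$$\delta:=90\,s\sqrt{Rdp}\le1/4 .$$

*With probability at least $1-\exp(-p)$, there are certified frames $\hat g$ with*

$$\|T(A)\|\le\delta,\qquad\max_u\|\hat g_uG_u^{-1}-I\|\le\delta .$$

*In particular, Algorithm 1 succeeds and returns them.*

*Proof:* Frames $g$ are certified for $I+N$ if and only if $gG$ is certified for $Y$, with the same residual. We therefore work with the data $I+N$.

*Step 1: holomorphic dependence.* Let $\Omega$ be the set of $N$ for which certified frames exist. Vary $N$ by $\dot N$, and vary $g$ by $hg$ with $h_1=0$. The residual varies by

$$\dot A_e=g_i\dot N_eg_j^{-1}-(\nabla h)_e+h_iA_e-A_eh_j . \tag{9}$$

The equation $\Pi\dot A=0$ reads

$$\nabla h-\Pi(h_iA_e-A_eh_j)_e=\Pi(g_i\dot N_eg_j^{-1})_e .$$

By Lemma 4, the operator on the left is within $2\|T(A)\|<1$ of the identity on gradients. The holomorphic implicit function theorem applies. Since certified frames are unique, $\Omega$ is open and $g,A$ are holomorphic on it.

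Let $\Omega_\delta\subset\Omega$ be the set where $\|T(A)\|\le\delta$ and $\max_u\|g_u-I\|\le\delta$. It is closed in the space of all edge fields, because the frames lie in a compact set of invertible matrices and any limit of them is certified. On $\Omega_\delta$,

$$\|(g_i\dot N_eg_j^{-1})_e\|_F\le2\|\dot N\|_F,\qquad\|\nabla h\|_F\le4\|\dot N\|_F . \tag{10}$$

*Step 2: stopping.* Let $N_t=K\zeta_t$, so that $N_1$ has the law of $N$. At time zero, $g=I$ and $A=0$. Let $t_*$ be the first exit time from the open subset of $\Omega$ where both inequalities defining $\Omega_\delta$ are strict, capped at 1. All processes are stopped at $t_*$. They remain in $\Omega_\delta$.

A holomorphic function of $\zeta_t$ has no Itô drift. Hence $g$ and $A$ are stochastic integrals. Before $t_*$, their integrands are $hg$ and (9), with $\dot N=K\,\mathrm d\zeta$. The integrands grow at most linearly in $\|N_t\|_F$, so Lemma 9 applies.

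*Step 3: a self-improving bound.* Write a deterministic linear map from edge fields to square matrices as

$$Q(A)=\sum_{e,\alpha,\beta}A_e^{\alpha\beta}Q_{e\alpha\beta},$$

where $A_e^{\alpha\beta}$ are the entries of $A_e$. Call $Q$ *admissible* if both its variance matrices are at most $I$. Let

$$y=\sup_{t\le1}\ \sup_Q\ |Q(A_t)|_p,$$

where $Q$ ranges over admissible maps of all sizes. This is finite, since $\|Q(A)\|\le\|A\|_F$.

Fix an admissible $Q$ of size $\ell$, and let $A=A_t$. Consider the random map $\Psi(\nabla h)=Q((h_iA_e)_e)$, where $h_1=0$. We claim that

$$[\Psi]_p\le3\sqrt{dR}\;y . \tag{11}$$

Let $E_{\lambda\nu}$ denote the matrix units. On the orthonormal basis $\nabla(f_aE_{\lambda\nu})$, the values of $\Psi$ are

$$\Psi_{a\lambda\nu}=\sum_{e,\beta}f_a(i)\,A_e^{\nu\beta}\,Q_{e\lambda\beta}.$$

The block row of these values is $Q'(A)=\sum_{e,\nu,\beta}A_e^{\nu\beta}Q'_{e\nu\beta}$. Here $Q'_{e\nu\beta}$ has the block $f_a(i)Q_{e\lambda\beta}$ in position $(a,\lambda,\nu)$, for all $a$ and $\lambda$, and zero blocks elsewhere.

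For $z\in\mathbb C^\ell$,

$$\sum_{e,\nu,\beta}|(Q'_{e\nu\beta})^*z|^2=d\sum_{e,\lambda,\beta}|k_i|^2|Q_{e\lambda\beta}^*z|^2\le dR|z|^2 .$$

For a block vector $x=(x_{a\lambda\nu})$, the Cauchy–Schwarz inequality in $(a,\lambda)$ gives

$$\sum_{e,\nu,\beta}|Q'_{e\nu\beta}x|^2\le dR\sum_{a,\lambda,\nu}\sum_{e,\beta}|Q_{e\lambda\beta}x_{a\lambda\nu}|^2\le dR|x|^2 .$$

So $Q'/\sqrt{dR}$, padded with zeros to square size $\ell(n-1)d^2$, is admissible. Changing the normalization of the trace costs a factor of at most $(nd^2)^{1/p}\le3$. The block column is treated by taking adjoints. This proves (11). Exchanging the two matrix indices gives the same bound for $\nabla h\mapsto Q((A_eh_j)_e)$.

Now apply Lemma 9 to $Q(A_t)$. By (10) and (a), the first two terms of (9) contribute at most $6s$ to the integrand's $[\cdot]_p$-norm. By (11), each of the other two contributes at most $4s\cdot3\sqrt{dR}\,y$. Taking the supremum over $Q$ and $t$,

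$$y\le6s\sqrt p+24\,s\sqrt{dRp}\;y .$$

The last coefficient is below $1/2$, so

$$y\le12\,s\sqrt p . \tag{12}$$

*Step 4: the certificate.* Since $A$ is a circulation,

$$T(A)=\sum_eq_e\otimes A_e,\qquad\text{where } q=(I-\Pi)(k_ib_e^T)_e .$$

The field $k_ib_e^T+b_ek_j^T=k_jk_j^T-k_ik_i^T$ is a gradient. Hence we also have $q=-(I-\Pi)(b_ek_j^T)_e$. As $I-\Pi$ is a contraction, the two expressions give

$$\sum_e|q_ex|^2\le\sum_e|k_i|^2|b_e^Tx|^2\le R|x|^2,$$

$$\sum_e|q_e^Tx|^2\le\sum_e|k_j|^2|b_e^Tx|^2\le R|x|^2 .$$

On circulations, $T/\sqrt{dR}$ thus agrees with an admissible map. By (12), at the final time,

$$|T(A)|_p\le12\,s\sqrt{dRp}.$$

By (10), the integrand $h_ug_u$ of $g_u$ has operator norm at most $5s\sqrt R$. Fact (b) and Lemma 9 give

$$|g_u-I|_p\le5\,s\sqrt{dRp}.$$

If the process exits by time 1, one of these matrices has norm $\delta$ at the final time. By (8), this has probability at most $2nd\,(12/90)^p\le\exp(-p)$. ∎

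**Remark 11.** The noise may be correlated between edges, and $K$ need not be known. Suppose two independent real measurements $Y^1,Y^2$ are available, with the same centred Gaussian error law. Then $\frac12(Y^1+Y^2)+\frac{\mathrm i}2(Y^1-Y^2)$ has the form required in Theorem 10.

The next lemma controls the nonlinear part of the error for a single pair. It refers to the stopped processes $g,A,N$ of the preceding proof, at the final time. We write $\|H\|_{L^2}=(\mathbb E\|H\|_F^2)^{1/2}$.

**Lemma 12.** *Let $\mathcal F$ be a deterministic linear map from edge fields to $d\times d$ matrices. Suppose $\mathcal F(\nabla h)=h_v-h_u$ for all $h$, and $\|\mathcal F\|\le c\sqrt{r_{uv}}$ with $c\ge1$. For an absolute constant $C$,*

$$\|g_u^{-1}g_v-I\|_{L^2}\le Csd\sqrt{r_{uv}},$$

$$\|\mathcal F(A)+g_u^{-1}g_v-I-\mathcal F(N)\|_{L^2}\le Cc\,\delta\,sd\sqrt{r_{uv}} .$$

*Proof:* Both expressions are final values of martingales that start at zero. By Itô's isometry, it suffices to bound the Hilbert–Schmidt norms of their integrands in $L^2$. For a map into $d\times d$ matrices, this norm is at most $d$ times the operator norm.

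The first integrand is $g_u^{-1}(h_v-h_u)g_v$. By (10), its operator norm is at most $Cs\sqrt{r_{uv}}$.

By (9), the second integrand is

$$\mathcal F\big((g_i\dot N_eg_j^{-1}-\dot N_e)_e\big)+\big[g_u^{-1}(h_v-h_u)g_v-(h_v-h_u)\big]+\mathcal F\big((h_iA_e-A_eh_j)_e\big).$$

Its first two terms have operator norm at most $Cc\,\delta s\sqrt{r_{uv}}$.

Each of the $d^2$ entries of $\mathcal F$ is $c\sqrt{r_{uv}}$ times an admissible map of size one. For size one, $[\cdot]_p$ is the $L^p$-norm of the Hilbert–Schmidt norm. By (10)–(12), each entry of the third term contributes at most

$$c\sqrt{r_{uv}}\cdot24\,s\sqrt{dR}\,y\le4c\,\delta s\sqrt{r_{uv}} .$$

Summing squares over the entries completes the proof. ∎

### 4.3 Real noise and the Cramér–Rao bound

We return to model (1). The data are split into two independent copies, and imaginary noise makes each copy circular. The noisier copy is used only to estimate the weights of a final linear correction.

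Put $\mu=\sigma^2Rd\log(2nd)$. Let $p$ be the least even integer with $p\ge4\log(2nd/\mu)$, and let $\varepsilon=(\sigma^2Rdp)^{1/4}$.

### Algorithm 2

1. Draw independent standard real Gaussian edge fields $W',W'',W'''$, and form
$$Y^a=Y-\sigma\varepsilon^{-1}W'+\mathrm i\sigma\sqrt{1+\varepsilon^{-2}}\,W'',$$
$$Y^b=Y+\sigma\varepsilon W'+\mathrm i\sigma\sqrt{1+\varepsilon^2}\,W''' .$$
2. Run Algorithm 1 on both, obtaining $g^a$ and $g^b$. Let $A$ be the residual of $g^b$ for $Y^b$.
3. Find the node field $\eta$, with $\eta_1=0$, that minimizes
$$\sum_e\big\|(g^a_i)^{-1}\big(A_e-(\nabla\eta)_e\big)g^a_j\big\|_F^2 .$$
4. Return the entrywise real parts $\hat G_u=\operatorname{Re}\big((I+\eta_u)g^b_u\big)$. If step 2 failed, or if $\|\hat G_u^{\pm1}\|\le2\kappa$ fails for some $u$, return identity matrices instead.

**Theorem 13.** *For each $\kappa$ there is a constant $C$, depending only on $\kappa$, with the following property. Let $\mathcal G$ be any connected graph, assume (1), and suppose $\mu\le1/C$. Then for all nodes $u,v$,*

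$$\mathbb E\,\|\hat G_u^{-1}\hat G_v-G_u^{-1}G_v\|_F^2\le(1+C\mu^{1/5})\,c_{uv}.$$

*With probability at least $1-\mu/n$,*

$$\max_u\|\hat G_u-G_u\|\le C\sqrt{\mu\log(1/\mu)},$$

*and the output can be computed to accuracy $\omega$ in time polynomial in $n,d,\kappa,1/\omega$.*

*Proof:* Constants depend only on $\kappa$. We have $\varepsilon^4\le C\mu\log(1/\mu)$, so $\varepsilon\le C\mu^{1/5}$ is small.

*The two copies.* The Gaussian fields $W-\varepsilon^{-1}W'$ and $W+\varepsilon W'$ are uncorrelated. Hence $Y^a$ and $Y^b$ are independent. Theorem 10 applies to $Y^a$ with $s=2\kappa^2\sigma/\varepsilon$ and $\delta\le C\varepsilon$. It applies to $Y^b$ with $s=2\kappa^2\sigma$, $\delta\le C\varepsilon^2$ and

$$N=\sigma M^{-1}\big(W+\varepsilon W'+\mathrm i\sqrt{1+\varepsilon^2}\,W'''\big).$$

Condition on a value of $Y^a$ for which the conclusion of Theorem 10 holds. Let $\bar M$ be defined like $M$, with $g^a$ in place of $G$. Then $\|\bar M-M\|\le C\varepsilon$, and hence

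$$\|\Pi_{\bar M}-\Pi_M\|\le C\varepsilon . \tag{13}$$

Step 3 of the algorithm gives $\eta_v-\eta_u=\mathcal F_{uv}(A)$, where $\mathcal F_{uv}=\theta_{uv}\Pi_{\bar M}$. This map is deterministic under the conditioning, and it satisfies the assumptions of Lemma 12.

*The uniform bound.* Use the stopped processes for $Y^b$. If no exit occurs, then $g^b=gG$. By (b), $\mathcal F_{1u}/(C\sqrt{dR})$ is admissible. By (8) and (12), $\max_u\|\mathcal F_{1u}(A)\|\le C\varepsilon^2$ except with probability $\exp(-p)$.

Let $\mathcal A$ be the event that this bound holds, that no exit occurs, and that $Y^a$ is as above. Then $\mathbb P(\mathcal A)\ge1-3\exp(-p)$. On $\mathcal A$,

$$\hat G_u=J_uG_u,\qquad J_u=\operatorname{Re}\big((I+\eta_u)g_u\big),\qquad\|J_u-I\|\le C\varepsilon^2 .$$

This proves the uniform bound, and the fallback in step 4 is not used on $\mathcal A$.

*A single pair.* Let $u\ne v$. Put $\Delta_1=\eta_v-\eta_u$ and $\Delta_2=g_u^{-1}g_v-I$. Then

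$$(I+\eta_v)g_v-(I+\eta_u)g_u=\Delta_1g_v+(I+\eta_u)g_u\Delta_2 .$$

So on $\mathcal A$,

$$\|J_u^{-1}J_v-I-\operatorname{Re}(\Delta_1+\Delta_2)\|_F\le C\varepsilon^2\big(\|\Delta_1\|_F+\|\Delta_2\|_F\big).$$

Write $\rho=\sigma d\sqrt{r_{uv}}$, and take $L^2$-norms on $\mathcal A$. By Lemma 12, $\Delta_1+\Delta_2$ is within $C\varepsilon^2\rho$ of $\mathcal F_{uv}(N)$. That lemma also bounds the norm of $\Delta_2$ by $C\rho$. As $\mathcal F_{uv}(N)$ has norm at most $C\rho$, so does $\Delta_1$.

By (13) and independence, $\mathcal F_{uv}(N)$ is within $C\varepsilon\rho$ of $\theta_{uv}\Pi_MN$. The real part of the latter is

$$\sigma\,\theta_{uv}\Pi_MM^{-1}(W+\varepsilon W').$$

Now remove the conditioning. The term with $W'$ has norm at most $C\varepsilon\rho$. Multiplying by $G_u^{-1}$ and $G_v$, and using (3), we obtain

$$\big\|1_{\mathcal A}\big(\hat G_u^{-1}\hat G_v-G_u^{-1}G_v-\Gamma_{uv}\big)\big\|_{L^2}\le C\varepsilon\sqrt{c_{uv}} .$$

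The event $\mathcal A$ thus contributes at most $(1+C\varepsilon)c_{uv}$ to the mean squared error.

Outside $\mathcal A$, the squared error is at most $Cd$, by step 4. We have

$$\exp(-p)\le\Big(\frac{\mu}{2nd}\Big)^4,\qquad c_{uv}\ge\frac{\mu d}{Cn^2\log(2nd)} .$$

Hence the complement of $\mathcal A$ contributes at most $C\mu\,c_{uv}$.

*Running time.* For each copy, $\|\zeta\|_F\le d\sqrt{|\mathcal E|}+\sqrt p$ except with probability $\exp(-p)$. Also $s\sqrt p\le R^{-1/2}\le\sqrt{2n}$. So both data fields have polynomial norm, and Proposition 8 applies on $\mathcal A$ with $\bar\kappa=2\kappa$. Step 3 is a linear least squares problem with polynomial condition number. The total exceptional probability is at most $5\exp(-p)\le\mu/n$. ∎

## 5 Sharpness and comparison with least squares

### 5.1 A lower bound for all estimators

**Proposition 14.** *Suppose that $m\ge2$ nodes have pairwise resistances at least $\vartheta R$, where $0<\vartheta\le1$. For every estimator there are frames satisfying (1) with $\kappa=2$ such that, with probability at least $1/4$,*

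$$\max_u\|\hat G_u-G_u\|\ge c\,\vartheta\min\big(1,\sigma\sqrt{R\log m}\big).$$

*Here $c>0$ is an absolute constant.*

*Proof:* For each of the $m$ nodes $w$, put $x^w_u=k_w^Tk_u/R\in[-1,1]$. For $0<t\le\log2$, let

$$G^w_u=\operatorname{diag}\big(\exp(tx_u^w),1,\dots,1\big).$$

For $w\ne w'$, the values of $x^w-x^{w'}$ at $w$ and at $w'$ differ by $r_{ww'}/R\ge\vartheta$. Hence $\max_u\|G_u^w-G_u^{w'}\|\ge t\vartheta/4$.

Also $\|\nabla(x^w-x^{w'})\|_F^2=r_{ww'}/R^2\le1/R$. The Kullback–Leibler divergence between the two laws of the data is therefore at most $8t^2/(\sigma^2R)$.

Take $t$ to be a small absolute multiple of $\min(1,\sigma\sqrt{R\log m})$. By Fano's inequality, or Pinsker's when $m=2$, every rule misidentifies $w$ with average probability at least $1/4$. An estimate with error below $t\vartheta/8$ would identify it. ∎

With $m=2$ and $\vartheta=1$, uniform consistency requires $\sigma^2R\to0$ on every sequence of graphs.

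On complete graphs, bounded-degree expanders and cubic grids of fixed dimension at least three, all resistances are comparable. On the square grid, $R$ is of order $\log n$, and nodes spaced $n^{1/4}$ apart have resistances of that order. In each case one can take $m$ to be a power of $n$, with $\vartheta$ fixed. For these graphs, with $d$ and $\kappa\ge2$ fixed, uniform consistency is thus possible if and only if $\mu\to0$.

### 5.2 Least squares on the square grid

**Proposition 15.** *Fix $d$. Let $\mathcal G$ be the $\sqrt n\times\sqrt n$ grid, with edges directed towards increasing coordinates. Let $G_u=I$ for all $u$, and suppose $\sigma^4n\to\infty$. There is $c=c(d)>0$ such that, with probability tending to one, no stationary point of (P1) satisfies $\max_u\|\hat G_u-I\|\le c$.*

*Proof:* Implied constants depend only on $d$, and $c$ is small. We have $\Pi W=\sum_a(\nabla f_a)\hat W_a$, where the $\hat W_a$ are independent standard Gaussian matrices. So with probability tending to one,

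$$\|W\|_F=O(\sqrt n),\qquad\sum_e\operatorname{tr}\big((\Pi W)_e^2\big)\ge\frac{dn}2,\qquad\Big|\sum_e\operatorname{tr}W_e\Big|\le c\,\sigma n .$$

Suppose such a stationary point exists. Put $V_e=\hat G_i^{-1}\hat G_j-I$, and let $\Delta=\sigma W-V$ be the misfit. Stationarity means that

$$\sum_e\big\langle\Delta_e,\ \hat G_i^{-1}(\nabla\xi)_e\hat G_j\big\rangle=0\quad\text{for all }\xi . \tag{14}$$

Hence $\|\Pi\Delta\|_F=O(c)\|\Delta\|_F$. Since $\hat G_iV_e=(\nabla\hat G)_e$, we also have $\|V-\Pi V\|_F\le c\|V\|_F$. Together these give

$$\|V-\sigma\Pi W\|_F=O(c)\big(\|V\|_F+\sigma\sqrt n\big).$$

It follows that

$$\|V\|_F=O(\sigma\sqrt n),\qquad\|V-\sigma\Pi W\|_F=O(c\,\sigma\sqrt n),$$

$$\langle\Delta,V\rangle=\langle\Pi\Delta,V\rangle+\langle\Delta,V-\Pi V\rangle=O(c\,\sigma^2n).$$

In (14), let $\xi_u$ be $I$ times the sum of the coordinates of $u$. Then $(\nabla\xi)_e=I$ for every edge, and

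$$\sum_e\operatorname{tr}V_e=\sigma\sum_e\operatorname{tr}W_e+\langle\Delta,V\rangle=O(c\,\sigma^2n).$$

Expanding the logarithm, for $c$ small enough,

$$\sum_e\log\det(I+V_e)=\sum_e\operatorname{tr}V_e-\frac12\sum_e\operatorname{tr}V_e^2+O(c)\|V\|_F^2\le-\frac{\sigma^2n}8 .$$

The left side equals $\sum_e(\log\det\hat G_j-\log\det\hat G_i)$. It telescopes along rows and columns, so it is $O(\sqrt n)$. This contradicts $\sigma^2\sqrt n\to\infty$. ∎

On this graph, throughout the range $n^{-1/4}\ll\sigma\ll1/\log n$, even a global solution of (P1) is not uniformly consistent. In the same range, Algorithm 2 is uniformly consistent and asymptotically attains the Cramér–Rao bound for every pair.

## Conclusions

Synchronization of invertible transformations has a geodesically convex relaxation. It comes from block-diagonal stabilization of the $Z$-matrix and extends the semidefinite relaxation for orthogonal matrices. For Gaussian noise of known variance and well-conditioned frames, it leads to a polynomial-time estimator that attains the Cramér–Rao bound on every connected graph as $\sigma^2Rd\log(2nd)\to0$. Least squares can fail under the same assumptions.

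The statistical analysis relies on Gaussian noise, and the constants in Theorem 13 depend on $\kappa$. The running time is polynomial but has not been optimized. We have not determined whether the logarithm can be removed when accuracy is required for each pair separately rather than for all pairs at once.
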